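# Noisy Random Boolean Circuits of Finite Width: Permanent Faults and the Cost of a Typical Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered random circuits of $k$-input majority gates, with $k\ge3$ odd, are studied at finite width. Each gate is permanently inverted with probability $p\le1/2$. We ask how wide the circuit must be for its output to be close, in total variation, to a uniformly random Boolean function of $n$ variables. The answer changes at the threshold $\epsilon^*(k)$ for reliable computation by formulae. For $p\ge\epsilon^*(k)$, width of order $n^2$ is necessary, and it is sufficient at a depth $2^{O(n)}$. For $p<\epsilon^*(k)$, the width must exceed $2^n/n^4$ unless the depth is $2^{\Omega(n^2)}$. This proviso on the depth is needed just below the threshold. It can be dropped for small $p$, which includes the fault-free circuit and, for $k=3$, all $p<1/8$. The construction rests on showing that faults shared by all inputs contain a separate source of noise for each input.

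## I. Introduction

Gate noise is usually studied as an obstacle to computation. Von Neumann [1] showed that a little of it can be corrected by majority voting. Hajek and Weller [2] and Evans and Schulman [3] found the exact tolerance of formulae with odd fan-in $k$,
$$\epsilon^*=\epsilon^*(k)=\frac12-\frac{2^{k-2}}{k\binom{k-1}{(k-1)/2}} .$$
Mozeika, Saad and Raymond [4] identified this value with a ferromagnetic transition in a layered random circuit.

Three definitions are needed. (i) The *width* $N$ of a layered circuit is the number of gates on each layer, and its *depth* $L$ is the number of layers of gates. (ii) *Hard noise* inverts a gate once and for all, so that a faulty circuit still computes a definite function. *Soft noise* is drawn afresh for each input. (iii) A sequence of random circuits is *typical* if the law of the function computed approaches the uniform law on all $2^{2^n}$ functions, in total variation, as $n\to\infty$.

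The layered circuit was introduced in [4] to generate typical functions without the exponentially large layers of a formula. It was then analyzed with $N\to\infty$ taken first. This leaves open whether the layers can in fact be kept narrow. Our aim is to answer this question for majority gates with the hard noise of [4], at rate $p\le1/2$.

Without faults they cannot: a typical circuit needs width above $2^n/n^4$, whatever its depth. With enough faults they can. For $p\ge\epsilon^*$, width $O(n^2)$ suffices at depth $2^{O(n)}$, and no smaller order of width suffices at any depth. For $p<\epsilon^*$, every typical circuit of depth $2^{o(n^2)}$ has width above $2^n/n^4$. Within this range of depths, the noise level that destroys reliable computation is exactly the one that makes narrow circuits typical.

The main difficulty is that a layer of width $O(n^2)$ cannot decorrelate $2^n$ inputs in the mean-field sense, and a fault acts on all inputs at once. We show that the random wiring occasionally isolates a fault so that it affects one input only. These faults act as soft noise for that input.

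The paper is organized as follows. Section II reviews earlier work and section III defines the model. Section IV describes the evolution of two copies of a circuit. The theorems are stated and proved in section V and discussed in section VI. The two-copy estimates are proved in Appendixes A and B.

## II. Random Boolean Functions

Savický [5] proved that balanced formulae, built from a balanced nonlinear gate over random literals and constants, converge to the uniform distribution as the depth grows with $n$ fixed. Brodsky and Pippenger [6] treated other gates and initial conditions and bounded the rates of convergence. Mozeika, Li and Saad [7] showed that the layered circuit obeys the same recursion as the formula when $N\to\infty$. Mozeika and Saad [8] obtained the uniform limit above $\epsilon^*$ for formulae with soft noise. None of these works concerns the width needed for a given $n$.

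At finite width, Makur, Mossel and Polyanskiy [9] showed that a random layered majority circuit with soft noise on its wires can store one bit at logarithmic width below $\epsilon^*$, and cannot above it. Our treatment of the magnetization of a single input is of the same kind as theirs. The comparison of two inputs by damage spreading goes back to Derrida and Pomeau [10].

The closest results on many inputs concern other models. Das et al. [11] bounded the distance from independence of $t$ outputs of a dense random sign network of width $N$ by $\tilde O(t^2/\sqrt N)$, which is informative only when $N\gg t$. Gowers [12], and later Brodsky and Hoory [13], proved almost $t$-wise independence for random *reversible* circuits. They used subcircuits that move a few strings and fix the others, and the chains of section V A have a similar purpose. Their method relies on a random walk on a group. Our layers are not invertible, and two inputs that merge never separate.

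## III. Model

Fix $k=2h+1\ge3$ and $p\in[0,1/2]$. An input is a vector $x\in\{-1,1\}^n$, and we put $x_0=1$. Each of the $N$ sites of layer $0$ carries an independent, uniformly chosen member of $\{\pm x_0,\dots,\pm x_n\}$. For $1\le\ell\le L$,
$$S_i^\ell(x)=\xi_i^\ell\,\operatorname{sgn}\Big[\sum_{j=1}^kS^{\ell-1}_{J(\ell,i,j)}(x)\Big]. \tag{1}$$
The wires $J(\ell,i,j)$ are uniform on $\{1,\dots,N\}$. The fault $\xi_i^\ell$ equals $-1$ with probability $p$ and $1$ otherwise. All these choices are independent, and they are shared by all inputs. Every layer is an odd map of $\{-1,1\}^N$.

The circuit computes $F=S^L_1$. Let $D$ be the total variation distance between the law of $F$ and the uniform law. We write
$$\tau=2^{-2h}\binom{2h}{h},\qquad \lambda=(1-2p)k\tau,\qquad W=k\tau^2 .$$
Here $\tau$ is the probability that $k-1$ fair signs *tie*, that is, sum to zero. We have $k\tau\ge3/2$, and $\lambda\le1$ exactly when $p\ge\epsilon^*$.

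Positive constants $C$ and $c$ depend only on $k$, unless stated otherwise, and may change from line to line. Those in the statement of a theorem are chosen last.

## IV. Method

For $u,v\in\{-1,1\}^N$ define the magnetizations, the overlap and the distance up to sign by
$$m=\frac1N\sum_iu_i,\quad \hat m=\frac1N\sum_iv_i,\quad Q=\frac1N\sum_iu_iv_i,\quad d=\frac{1-|Q|}2 .$$
Apply the same fresh layer to $u$ and $v$, and mark the new values by primes. The pairs $(u_i',v_i')$ are independent and identically distributed, with
$$\mathbb Eu_i'=f(m),\qquad \mathbb Ev_i'=f(\hat m),\qquad \mathbb Eu_i'v_i'=H(m,\hat m,Q).$$
These are the one-layer averages that drive the recursions of [4]. The polynomial $H$ does not depend on $p$, since a fault multiplies both copies. Repeating the step gives a Markov chain, which we call the *pair process*.

Differentiating the binomial sum for $f$ gives $f'(m)=\lambda(1-m^2)^h$. Hence $f$ is odd, nondecreasing and concave on $[0,1]$, and
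$$|f(m)|\le\lambda|m|(1-m^2/3). \tag{2}$$
Oddness of the gate gives $H(m,-\hat m,-Q)=-H(m,\hat m,Q)$.

The function $\Phi(Q)=H(0,0,Q)$ equals $\sum_A\widehat{\mathrm{MAJ}}(A)^2Q^{|A|}$, a sum over the Fourier coefficients of the gate. Their squares sum to one and only odd $|A|$ occur. The singletons carry total weight $W$, and $W<1$ because the gate depends on more than one argument. Therefore
$$|\Phi(Q)|\le|Q|\,\big(W+(1-W)Q^2\big). \tag{3}$$

The first lemma describes a box of weakly correlated states that the pair process rarely leaves.

**Lemma 1.** *There are $\eta,\kappa,\gamma,\mu\in(0,1)$, $0<\tau_2<\tau_1<1$ and $p_0\in(0,\epsilon^*)$, depending only on $k$, with the following properties for $p\in[p_0,1/2]$ and $N\ge C$. Let*
$$\mathcal K=\{(u,v):|m|,|\hat m|\le\eta,\ |Q|\le\kappa\}.$$

*(i) On $\mathcal K$ we have $|H|\le\mu|Q|+|\hat m|$, and each of the four values of $(u_i',v_i')$ has probability at least $1/8$.*

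*(ii) Let $(u,v)\in\mathcal K$, and draw $k-1$ sites independently and uniformly from all sites but a given one. They tie in $u$ with probability at least $\tau_1$, and in both $u$ and $v$ with probability at most $\tau_2$.*

*(iii) If $|m|\le\eta$, then $|m'|\le\eta-2/N$ except with probability $e^{-cN}$. If $(u,v)\in\mathcal K$, then also $|Q'|\le\kappa-2/N$ except with probability $e^{-cN}$.*

*(iv) If $|m|,|\hat m|\le\eta$ and $|Q|>\kappa$, then $d'\ge(1+\gamma)d$ except with probability $e^{-cNd}+e^{-cN}$.*

The next two lemmas assume the same range of $p$ and $N$. The first says that any difference between the copies has a chance to spread.

**Lemma 2.** *There is $T_0=O(\log N)$ such that a pair with $|m|,|\hat m|\le\eta$ and $u\ne\pm v$ lies in $\mathcal K$ after $T_0$ layers with probability at least $\max\{c,\,1-Ce^{-cNd}\}$.*

Inside $\mathcal K$ the overlap fluctuates, but its *mean* becomes exponentially small. The time this takes is controlled by
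$$R=\begin{cases}1/(1-\lambda),&\lambda<1,\\ (\lambda-1)N+\sqrt N,&\lambda\ge1.\end{cases}$$

**Lemma 3.** *For a pair started in $\mathcal K$, the overlap after $T$ layers satisfies*
$$|\mathbb EQ_T|\le\exp\Big(-\tfrac12e^{-CR}\Big\lfloor\frac T{N+1}\Big\rfloor\Big)+Te^{-cN}.$$

## V. Results

### A. Narrow circuits

**Theorem 1.** *There are $p_0\in(0,\epsilon^*)$ and $C,c>0$, depending only on $k$, such that for all $n\ge1$ and $p\in[p_0,1/2]$ the conditions*
$$N\ge Cn^2,\qquad (2^nN)^Ce^{CR}\le L\le e^{cN}$$
*imply $D\le e^{-cN/n}$.*

We take $p_0$ from Lemma 1. The proof shows that $F(x)$ remains nearly unbiased when the rest of the truth table is revealed.

#### 1. Separation of the inputs

Let $\mathcal G_\ell$ be the event that $(S^\ell(x),S^\ell(y))\in\mathcal K$ for all $x\ne y$.

Fix $x\ne y$. The sites of layer $0$ are independent and unbiased. Each takes different values on $x$ and $y$ with a probability between $1/(n+1)$ and $n/(n+1)$. Except with probability $Ce^{-cN/n}$, the initial pair therefore has $|m|,|\hat m|\le\eta$ and $d\ge1/(2n+2)$.

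Since $N/n\ge Cn$, we can afford a union bound over all pairs of inputs. By Lemma 2, $\mathcal G_{T_0}$ fails with probability at most $e^{-cN/n}$. By Lemma 1(iii), given any past in which $\mathcal G_\ell$ holds, $\mathcal G_{\ell+1}$ fails with probability at most $e^{-cN}$. The upper bound on $L$ then gives
$$\mathbb P(\mathcal G_\ell\text{ fails for some }T_0\le\ell\le L)\le Ce^{-cN/n}. \tag{4}$$

#### 2. Chains

Let $r=O(n)$ be the least integer with $(\tau_2/\tau_1)^r\le2^{-n-2}$. Cut the layers $T_0+1,\dots,\lfloor L/2\rfloor$ into consecutive *blocks* of $r+1+T_0$ layers, discarding an incomplete last block. The first $r+1$ layers of a block form its *window*.

Consider the block that follows layer $s$, and put $i_1=1$. For $j=1,\dots,r$, step $j$ *succeeds* if the earlier steps succeeded and site $i_j$ of layer $s+j$ is read by exactly one of the $kN$ wires of layer $s+j+1$. In that case $i_{j+1}$ is the gate that owns this wire, and its other $k-1$ wires are the *side wires*.

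If all $r$ steps succeed, the block has a *chain*. The chain *transmits* an input $y$ if the side wires tie on $y$ at every step. Let $\zeta=\xi_1^{s+1}$ be the fault at its foot.

In a block with a chain, reversing $\zeta$ changes no site of the window outside the chain. In particular it does not change the values on the side wires. On the last layer of the window it reverses site $i_{r+1}$ on the transmitted inputs, and changes nothing else.

We claim that for every $x$, given any past up to layer $s$ in which $\mathcal G_s$ holds,
$$\mathbb P(\text{there is a chain, and it transmits $x$ and no other input})\ge2^{-Cn}. \tag{5}$$

Given the layers up to $s+j$ and the success of the earlier steps, step $j$ succeeds with probability $q=k(1-1/N)^{kN-1}\ge4^{-k}$. The side wires are then independent and uniform on the other $N-1$ sites.

Let $E_j$ be the event that the first $j$ steps succeed with ties on $x$. For a fixed $y\ne x$, let $E_j'$ require ties on both $x$ and $y$. The event $\mathcal G_{s+j}$ fails with probability at most $re^{-cN}$, so Lemma 1(ii) gives
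$$\mathbb P(E_j)\ge q\tau_1\mathbb P(E_{j-1})-re^{-cN},\qquad \mathbb P(E_j')\le q\tau_2\mathbb P(E_{j-1}')+re^{-cN}.$$
The probability in (5) is thus at least
$$(q\tau_1)^r-2^n(q\tau_2)^r-2^nr^2e^{-cN}\ge\tfrac12(q\tau_1)^r ,$$
which proves the claim.

#### 3. Hard noise as soft noise

Fix $x$, and let $\omega$ denote the whole circuit. Call a block *silent* if it has a chain that transmits no input other than, possibly, $x$.

Reverse the fault $\zeta$ of a silent block. For every $y\ne x$, this changes only chain sites below the last layer of the window. It therefore changes neither $F(y)$ nor the set of silent blocks.

Declare two circuits equivalent if one is obtained from the other by such reversals. Each class is a full subcube, whose free coordinates are the faults $\zeta$ of the silent blocks. Given the class, these faults are independent and have their original law. All values $F(y)$ with $y\ne x$ are constant on the class.

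For each block draw a fresh fault $\zeta'$. Let $\omega'$ be $\omega$ with $\zeta$ replaced by $\zeta'$ in the silent blocks. Given the class, $\omega$ and $\omega'$ are independent and identically distributed. In particular $\omega'$ has the law of $\omega$. For any set $Y$ of inputs not containing $x$, Jensen's inequality gives
$$\mathbb E\Big[\mathbb E\big[F(x)\mid F|_Y\big]^2\Big]\le\mathbb E\Big[\mathbb E\big[F(x)\mid\text{class}\big]^2\Big]=\mathbb E\big[F_\omega(x)F_{\omega'}(x)\big]. \tag{6}$$

#### 4. Separation of the two replicas

Let $u^\ell$ and $v^\ell$ be the states of layer $\ell$ on input $x$ in $\omega$ and $\omega'$. At a block boundary $s$, the *past* consists of the layers of $\omega$ up to $s$ and the faults $\zeta'$ of the completed blocks. It determines $u^s$ and $v^s$.

Call the boundary *good* if $\mathcal G_s$ holds in $\omega$ and the magnetization of $v^s$ is at most $\eta$ in modulus. By (4), applied to $\omega$ and $\omega'$, all boundaries are good except with probability $Ce^{-cN/n}$.

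Within the block after $s$, let $\tilde v$ be obtained from $v^s$ by applying the layers of $\omega$. Given the past, $(u,\tilde v)$ is a pair process. At the end of the window, $v$ and $\tilde v$ differ in at most one site. From there to the end of the block, $(u,v)$ is itself a pair process.

Suppose that $s$ is good. We show that $(u,v)$ lies in $\mathcal K$ at the next boundary with conditional probability at least $2^{-Cn}$.

*Case $u^s\ne\pm v^s$.* By Lemmas 2 and 1(iii), $(u,\tilde v)$ ends the block in $\mathcal K$ with probability at least $c$. Given all other choices, $\zeta'=\zeta$ with probability at least $p\ge p_0$. Then $v=\tilde v$ throughout the block.

*Case $u^s=\pm v^s$.* By oddness $\tilde v=\pm u$ throughout the block, so the side wires tie in $\tilde v$ exactly when they tie in $u$. By (5), with probability at least $p_02^{-Cn}$ the chain transmits only $x$ and $\zeta'\ne\zeta$. Then $v$ differs from $\pm u$ in exactly one site at the end of the window. By Lemma 1(iii), both magnetizations are still at most $\eta$ in modulus, outside an event of the much smaller probability $(r+1)e^{-cN}$. Lemma 2 now applies to the remaining $T_0$ layers.

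If the pair lies in $\mathcal K$ at one boundary, it lies there at the next except with probability $(r+1+T_0)e^{-cN}$. This follows from Lemma 1(iii), whose margin $2/N$ absorbs the change of one site.

Let $B$ be the number of blocks. The probability that the pair is outside $\mathcal K$ at the last boundary is at most
$$(1-2^{-Cn})^B+Ce^{-cN/n}+Le^{-cN}\le Ce^{-cN/n}.$$
Here we used $B\ge cL/(n+\log N)$ and both bounds on $L$.

#### 5. Entropy of the truth table

At least $L/2$ layers follow the last boundary. They are common to $\omega$ and $\omega'$ and independent of the past. The sites of the last layer are exchangeable, so Lemma 3 and the bounds on $L$ give
$$\mathbb E\big[F_\omega(x)F_{\omega'}(x)\big]=\mathbb EQ(u^L,v^L)\le Ce^{-cN/n}. \tag{7}$$

Order the inputs, and put $\theta_x=\mathbb E[F(x)\mid F(y),\,y<x]$. A sign of mean $\theta$ has relative entropy at most $\theta^2$ with respect to a fair sign. Pinsker's inequality, the chain rule, (6) and (7) give
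$$2D^2\le\sum_x\mathbb E\theta_x^2\le C2^ne^{-cN/n}.$$
Since $N\ge Cn^2$, the theorem follows. ∎

### B. Minimal width

The order $n^2$ cannot be improved. In a narrower circuit, too many neighboring inputs merge on the first layer.

**Theorem 2.** *As $n\to\infty$, uniformly in $p$, $N$ and $L\ge1$,*
$$D\ge1-C\sqrt N/n-o(1).$$

*Proof.* We may assume that $\alpha=\sqrt N/n$ is smaller than a suitable constant. Let $\nu_j$ be the fraction of sites of layer $0$ that carry $\pm x_j$. Choose $i\in\{1,\dots,n\}$ to minimize $\nu_i$, so that $\nu_i\le1/n$.

Call a gate of layer $1$ *exposed* if it reads $\pm x_i$. Form the bipartite multigraph that joins each exposed gate to the other variables it reads, including $x_0$. We claim that, except with probability $C\alpha$, there are at most $n/(2k)$ exposed gates, none of them reads $\pm x_i$ twice, and the multigraph is a forest.

If $N<n$, then $\nu_i=0$ and there is nothing to prove. Otherwise $\mathbb E\sum_j\nu_j^2\le2/n$, so $\sum_j\nu_j^2\le1/(\alpha n)$ except with probability $2\alpha$. Condition on such a layer $0$.

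The expected number of exposed gates is at most $kN/n$, so there are too many with probability at most $2k^2\alpha^2$. Some gate reads $\pm x_i$ twice with probability at most $Nk^2\nu_i^2\le k^2\alpha^2$. The expected number of cycles, including double edges, is at most
$$\sum_{a\ge1}\Big(Nk^3\nu_i\sum_j\nu_j^2\Big)^a\le\sum_{a\ge1}(k^3\alpha)^a\le C\alpha .$$
This proves the claim.

Working outwards from a root in each tree, assign the variables so that the $k-1$ other inputs of every exposed gate are equal. Reversing all signs preserves this property, so we can arrange $x_0=1$. No exposed gate then depends on $x_i$.

At least $n/2-1$ variables other than $x_i$ remain free. Hence $F$ is constant on each of at least $2^{n/2-1}$ disjoint pairs of inputs. The list of these pairs is determined by layer $0$ and the wiring of layer $1$, so there are $e^{O(n^2\log n)}$ possible lists. A uniform function is constant on all the pairs of some list with probability at most $e^{O(n^2\log n)}2^{-2^{n/2-1}}=o(1)$. ∎

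### C. Ordered phase

For $p<\epsilon^*$, let $m_\infty\in(0,1]$ be the positive solution of $f(m)=m$. Finite-width fluctuations now drive each input towards $\pm m_\infty$. The sign is chosen within the first few layers, which hold too little randomness to make the choice typical.

**Theorem 3.** *Fix $p\in[0,\epsilon^*)$, and let $n\to\infty$.*

*(a) For every $m_1\in(0,m_\infty)$ there is $c_1=c_1(k,p,m_1)>0$ such that $D\ge m_1-o(1)$, uniformly over $N\le2^n/n^4$ and $L\le e^{c_1N}$.*

*(b) If*
$$k\tau(1-m_\infty^2)^h<1, \tag{8}$$
*then $D\to1$, uniformly over $N\le2^n/n^4$ and all $L\ge1$.*

Condition (8) says that damage heals at the ordered fixed point. It holds for small $p$, because $m_\infty\to1$ as $p\to0$. For $k=3$ we have $m_\infty^2=(1-6p)/(1-2p)$, and (8) reads $p<1/8$.

*Proof.* Constants may now depend on $p$ and $m_1$. By Theorem 2 we may assume $N\ge n$.

*Ordering.* Define $\delta>0$ by $f(m_1)=(1+2\delta)m_1$. By concavity, $f(m)\ge(1+2\delta)m$ on $[0,m_1]$. By symmetry it suffices to consider $m\ge0$, and there are three estimates.

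- From any $m\ge0$, we have $m'\ge N^{-1/2}$ with probability at least $c$, by comparison with fair signs and the central limit theorem.
- From $0<m\le m_1$, we have $m'\ge(1+\delta)m$ except with probability $e^{-N\delta^2m^2/2}$, by Hoeffding's inequality.
- From $m\ge m_1$, we have $m'\ge m_1$ except with probability $e^{-cN}$, by the same inequality.

The product $\prod_{j\ge0}\big(1-e^{-\delta^2(1+\delta)^{2j}/2}\big)$ is positive. Hence, from any state, $|m|\ge m_1$ is reached within $C\log N$ layers with probability at least $c$.

Put $T=\lceil(\log N)^2\rceil$. Let $m^\ell(x)$ be the magnetization of $S^\ell(x)$, and let $\sigma(x)$ be the sign of $m^T(x)$, with the sign of zero taken as $1$. For small $c_1$ and each fixed $x$, with probability $1-o(1)$,
$$\sigma(x)\,m^\ell(x)\ge m_1\qquad\text{for all }T\le\ell\le e^{c_1N}. \tag{9}$$

*Counting.* Let $\mathcal F$ contain all possible functions $\pm\sigma$ and all possible outputs of circuits of depth at most $2T$. Counting the choices for these layers gives
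$$\log|\mathcal F|=O(N\log n+NT\log N)=O(2^n/n).$$
Write $\langle F,\phi\rangle=2^{-n}\sum_xF(x)\phi(x)$. Let $\mathcal A$ be the set of functions whose inner product with some member of $\mathcal F$ is at least $n^{-1/4}$. By Hoeffding's inequality, the uniform measure of $\mathcal A$ is at most $|\mathcal F|\exp(-2^{n-1}n^{-1/2})=o(1)$.

If $L\le2T$, then $F\in\mathcal A$ always. We therefore assume $L>2T$.

*Part (a).* By (9) and exchangeability of the last layer, $\mathbb E\langle F,\sigma\rangle\ge m_1-o(1)$. Since $\langle F,\sigma\rangle\le1$, it follows that $\mathbb P(F\in\mathcal A)\ge m_1-o(1)$.

*Part (b).* Choose $m_1<m_\infty$ with $\rho=k\tau(1-m_1^2)^h<1$.

First, $2h$ independent signs with means at least $m_1$ tie with probability at most $\tau(1-m_1^2)^h$. Indeed, the tie probability is nonincreasing in each mean, because the other $2h-1$ signs sum to $1$ at least as often as to $-1$. To see this, match the $(h-1)$-subsets of these signs to $h$-subsets containing them, which is possible by Hall's theorem.

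Now fix $x$ and $y$. By oddness, $\sigma(x)S^\ell(x)$ and $\sigma(y)S^\ell(y)$ form a pair process for $\ell\ge T$. Let $\Delta_\ell$ be the fraction of sites at which they differ. Change the arguments of a gate from one copy to the other, one at a time. The output can change only when the changed argument differs and the others tie. Hence $\mathbb E[\Delta_{\ell+1}\mid\text{past}]\le\rho\Delta_\ell$ whenever both magnetizations are at least $m_1$.

With (9), this gives $\mathbb P(\Delta_{2T}>0)\le N\rho^T+o(1)=o(1)$. Equal states remain equal. Thus $\sigma(x)F(x)=\sigma(y)F(y)$ with probability $1-o(1)$, uniformly in $x$, $y$ and $L$. Averaging over $x$ and $y$ gives $\mathbb E\langle F,\sigma\rangle^2\to1$, so $\mathbb P(F\in\mathcal A)\to1$. ∎

### D. Wide circuits

For completeness, a routine hybrid argument shows that exponential width is always enough.

**Proposition 4.** *For all $p$ and $n\ge2$, we have $D\le4^nn^CW^L+k^{2L+2}/N$.*

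*Proof.* Trace the wires back from the output. Except with probability $k^{2L+2}/N$, no two of them meet. It therefore suffices to treat a formula of depth $L$ with independent leaves and faults.

Replace its leaves, from left to right, by independent uniform functions. The final formula has a uniform output, since it is an odd function of its leaves.

A literal is unbiased at any single input. One replacement therefore costs at most the probability that the leaf is pivotal for two distinct inputs $x$ and $y$. This requires the $k-1$ siblings to tie on both inputs at each of the $L$ gates above the leaf.

The siblings are independent and unbiased. A sibling of height $\ell$ has correlation $0$ or $\Phi^{\circ\ell}(Q_0)$ between $x$ and $y$, where $|Q_0|\le1-2/(n+1)$. A double tie at that height has probability at most $\tau^2(1+C|\Phi^{\circ\ell}(Q_0)|)$.

By (3), $1-|Q|$ grows geometrically under $\Phi$ while $|Q|\ge1/2$, and afterwards $|Q|$ decays geometrically. Hence $\sum_\ell|\Phi^{\circ\ell}(Q_0)|\le C\log n$, and the leaf is pivotal for both inputs with probability at most $n^C\tau^{2L}$. Summing over the $k^L$ leaves and all pairs of inputs completes the proof. ∎

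### E. Critical behavior

**Corollary 5.** *Fix odd $k\ge3$ and $p\in[0,1/2]$. Implied constants may depend on both.*

*(a) If $p\ge\epsilon^*$, there is a typical sequence with $N=O(n^2)$ and $L=2^{O(n)}$. Every typical sequence has $N=\Omega(n^2)$, and if $N$ is polynomial then $L\ge2^n/n^{O(1)}$.*

*(b) If $p<\epsilon^*$, every typical sequence has, for all large $n$, either $N>2^n/n^4$ or $L\ge2^{\Omega(n^2)}$. Under condition (8), the first alternative must hold.*

*(c) For every $p$ there is a typical sequence with $N=2^{O(n)}$ and $L=O(n)$. For $p<\epsilon^*$ sufficiently close to $\epsilon^*$, there is also one with $N=O(n^2)$ and $L=2^{O(n^2)}$.*

*Proof.* For (a), take $N=\lceil Cn^2\rceil$ in Theorem 1. Then $R=O(1)$ for $p>\epsilon^*$ and $R=O(n)$ for $p=\epsilon^*$. The bound on the width is Theorem 2. The bound on the depth holds because there are only $(2n+2)^N(2N^k)^{NL}$ circuits.

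Part (b) combines Theorems 2 and 3.

The first claim of (c) is Proposition 4. For the second, take $N=\lceil Cn^2\rceil$ and $p\in[p_0,\epsilon^*)$ with $C(\lambda-1)<c/2$, using the constants of Theorem 1. The range of depths in that theorem is then nonempty for large $n$. ∎

## VI. Discussion

We have determined, up to a constant factor, the width at which layered majority circuits with $p\ge\epsilon^*$ compute a typical function. Below the threshold the width becomes exponential, as long as the depth is $2^{o(n^2)}$.

The two phases differ in what happens to fluctuations of the magnetization. Below the threshold they are amplified and stored, so the output remembers a function chosen by the first few layers. At and above it they are forgotten. The isolated faults then have time to randomize every entry of the truth table separately.

Some quantitative questions remain. We have not determined the exponent of the optimal depth in Corollary 5(a), or the exponent of the optimal width in the ordered phase. If the depth is unrestricted, Corollary 5 shows that quadratic width works somewhat below $\epsilon^*$ and fails under condition (8). We do not know where the change occurs. For $k=3$, the infimum of the fault rates at which quadratic width works lies in $[1/8,1/6)$.

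## Appendix A: Stability and separation

*Proof of Lemma 1.* At the origin $\partial_QH=W$ and $\partial_{\hat m}H=0$. There the two tie probabilities in (ii) equal $\tau$ and $\tau^2$.

Put $\mu=(1+W)/2$, and fix $\tau^2<\tau_2<\tau_1<\tau$. Choose $\kappa\le1/8$ so small that, on the cube $|m|,|\hat m|,|Q|\le2\kappa$, we have $|\partial_QH|\le\mu$ and $|\partial_{\hat m}H|\le1$, and the tie probabilities obey the bounds in (ii). We shall take $\eta<(1-\mu)\kappa$. Once $\eta$ is fixed, we define $p_0$ by the equation $\lambda=1+\eta^2/6$.

Since $H(m,0,0)=0$, the bound on $H$ in (i) follows. Together with (2), it gives on $\mathcal K$
$$|f(m)|,\ |f(\hat m)|\le\eta(1-\eta^2/6),\qquad |H|\le\mu\kappa+\eta<\kappa .$$
The bound on $f(m)$ needs only $|m|\le\eta$. Each value of $(u_i',v_i')$ has probability at least $(1-3\kappa)/4>1/8$, and Hoeffding's inequality gives (iii). Deleting one site moves $m$, $\hat m$ and $Q$ by at most $2/(N-1)$, which gives (ii).

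For (iv), assume $Q>\kappa$ by symmetry, so that $d$ is the fraction of sites at which $u$ and $v$ differ. Let $a=(1-H)/2$ be the probability that $u_i'\ne v_i'$. We claim that, for small $\eta$ and $\gamma$,
$$\min(a,1-a)\ge(1+2\gamma)d. \tag{A1}$$

The outputs differ if exactly one argument differs and the others tie. They can differ only if some argument differs. Hence, for small $d$ and $\eta$,
$$k\tau d\,(1-\eta-2d)^{k-1}\le a\le kd .$$
Since $k\tau\ge3/2$, this proves (A1) for $d$ below a constant $d_0$. On the compact range $d_0\le d\le(1-\kappa)/2$, equation (3) gives $\min(a,1-a)>d$ at $m=\hat m=0$. Continuity of $H$ then proves (A1) on this range too.

Finally, apply the multiplicative Chernoff bound to the numbers of disagreements and of agreements. One of these has mean at least $N/2$, and the other has mean at least $Nd$. This gives (iv). ∎

*Proof of Lemma 2.* Initially $d\ge1/N$. Apply Lemma 1(iii) and (iv) at each layer until $|Q|\le\kappa$. If every application succeeds, this takes at most $T_0=\lceil\log N/\log(1+\gamma)\rceil$ layers. Afterwards, apply (iii) to keep the pair in $\mathcal K$. The probability of success is at least
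$$\prod_{j\ge0}\big(1-e^{-c(1+\gamma)^jNd}\big)-CT_0e^{-cN}.$$
As $Nd\ge1$, the product is bounded below by a positive constant and by $1-Ce^{-cNd}$. The last term is absorbed by changing the constants. ∎

## Appendix B: Decay of the mean overlap

*Proof of Lemma 3.* For $w=(u,v)$ put $\bar w=(u,-v)$. Let $P_w$ be the law of the next state, and define
$$\varphi_T(w)=\mathbb E_wQ_T,\qquad M_T=\max_{w\in\mathcal K}|\varphi_T(w)|.$$
Oddness of the layers gives $\varphi_T(\bar w)=-\varphi_T(w)$. Let $\beta=e^{-cN}$ bound the probability of leaving $\mathcal K$ in one step.

*Comparison with the reflected state.* For $w\in\mathcal K$, both $P_w$ and $P_{\bar w}$ are $N$-fold products of laws on four points. By Lemma 1(i), these laws have all masses at least $1/8$ and differ by at most $C(|\hat m|+|Q|)$. Their Hellinger affinity $A$ is therefore at least $\exp[-C(\hat m^2+Q^2)]$. Le Cam's inequality [14, Lemma 2.3] gives
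$$1-\|P_w-P_{\bar w}\|_{\rm TV}\ge\tfrac12A^{2N}\ge\chi(w),\qquad \chi(w):=\tfrac12e^{-CN(\hat m^2+Q^2)} .$$
Since $\varphi_{T+1}(w)=\frac12\sum_{w'}[P_w(w')-P_{\bar w}(w')]\varphi_T(w')$, we obtain
$$|\varphi_{T+1}(w)|\le(1-\chi(w))M_T+\beta .$$
Running the process for $N$ steps before using this bound gives
$$M_{T+N+1}\le\Big(1-\min_{w\in\mathcal K}\mathbb E_w\chi(w_N)\Big)M_T+(N+1)\beta. \tag{B1}$$

*Second moments.* It remains to show that $\mathbb E_w(\hat m_N^2+Q_N^2)\le CR/N$. Put $y_\ell=\mathbb E\hat m_\ell^2$. By (2) and Jensen's inequality,
$$y_{\ell+1}\le\lambda^2(y_\ell-y_\ell^2/3)+1/N .$$

If $\lambda<1$, then for $\ell\ge N/2$,
$$y_\ell\le\lambda^N+\frac1{N(1-\lambda^2)}\le\frac{2R}N .$$

If $\lambda\ge1$, note that $\lambda^2\le2$, and put $y_*=12(\lambda^2-1)+4N^{-1/2}$. While $y_\ell\ge y_*$ we have $y_{\ell+1}\le y_\ell-y_\ell^2/6$, so $1/y_\ell$ grows by at least $1/6$ per step. The sequence therefore falls below $y_*$ within $O(\sqrt N)$ steps. From below $y_*$, one step leads to at most $3y_*$. Hence $y_\ell\le3y_*\le CR/N$ for $\ell\ge N/2$.

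On $\mathcal K$, Lemma 1(i) and convexity give $H^2\le\mu Q^2+\hat m^2/(1-\mu)$. Thus
$$\mathbb EQ_{\ell+1}^2\le\mu\,\mathbb EQ_\ell^2+\frac{y_\ell}{1-\mu}+\frac1N+\ell\beta .$$
Iterating from $\ell=\lceil N/2\rceil$ and using $R\ge1$ gives $\mathbb EQ_N^2\le CR/N$.

Jensen's inequality now yields $\mathbb E_w\chi(w_N)\ge\frac12e^{-CR}$. Iterating (B1), with $M_T\le1$ as the initial bound, proves the lemma. ∎
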